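\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}
\baselineskip=15pt

\title[Moment policies for partially observable games]{Moment Policies for Partially Observable Discounted Markov Games with General Utility and Stable Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study zero-sum Markov games with a partly hidden state, where the payoff is the expected utility of an unobserved discounted sum of bounded rewards. The known dynamic program carries the joint conditional law of the hidden state and the accumulated reward. We show that a few moments of this law in the reward variable suffice when the ordinary filter is exponentially stable in mean. Let $N=1/(1-\beta)$, where $\beta$ is the discount factor. Two moments give an $O(\log N)$-saddle point for every $1$-Lipschitz utility. If the reward also keeps a nondegenerate hidden variance, then $k\geq2$ moments give an $O(N^{-(k-1)/2})$-saddle point for every nondecreasing utility with values in $[0,1]$, and finite games can be solved to any accuracy in quasi-polynomial time. Both error orders are optimal over the corresponding classes of games. Under uniform mixing and pathwise nondegeneracy, $O(\log N)$ moments give a polynomially small error in the certainty equivalent of every concave or convex utility with bounded absolute risk aversion.
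\end{abstract}

\maketitle

\section{Introduction}
\noindent This paper concerns discrete time zero-sum games in which both players see the past actions and one component of the state. The payoff is the expected utility of the total discounted reward. The reward depends on the hidden component, so the players do not know how much has been paid. We ask what they must remember in order to play almost optimally. Under forgetting assumptions of the kind used for risk-neutral problems, the answer is a short list of conditional moments which does not depend on the utility.

With complete observation, a general utility is handled by adding the accumulated reward to the state \cite{BR14}. With partial observation and exponential utility, a tilted filter is enough \cite{Whittle,JBE}. The general partially observable problem was treated by B\"auerle and Rieder \cite{BR17} for one controller and by Bhabak and Saha \cite{BS} for games. Their state contains the joint conditional law of the hidden component and the accumulated reward, which is infinite dimensional even with two hidden states. Smaller states are known when the reward is observable, when the utility is exponential \cite{BR17,BS}, and when it is a finite sum of exponentials \cite{AKLO}. The last work is the closest to ours. Other utilities can be approximated by such sums, but a fixed family of functions needs at least of order $N/\eps$ members for its span to approximate all $1$-Lipschitz functions on $[0,N]$ within $\eps$. For risk-neutral problems, forgetting leads to finite memory approximations \cite{KY,CLSZ} and to quasi-polynomial algorithms \cite{GMR,LZ}. These results do not apply to the enlarged model, since an initial error in the accumulated reward is never forgotten.

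We keep the ordinary filter and the first $k$ conditional moments of the accumulated reward, taken jointly with the hidden state. With $d$ hidden states this is a vector of $(k+1)d$ numbers, and it obeys a closed recursion. Let the rewards lie in $[0,1]$ and put $N=1/(1-\beta)$. We prove the following, always against arbitrary history dependent opponents.
\begin{itemize}
\item If the ordinary filter is exponentially stable in mean, two moments lose only $O(\log N)$ for every $1$-Lipschitz utility (Theorem \ref{lipschitz}). One moment can lose order $\sqrt N$, and no fixed number of moments improves on $\log N$ in the worst case (Theorem \ref{lower}).
\item If moreover the reward keeps a nondegenerate hidden variance, $k\geq2$ moments lose $O(N^{-(k-1)/2})$ for every nondecreasing utility with values in $[0,1]$ (Theorem \ref{monotone}). The exponent is optimal (Theorem \ref{lower}). The utility may be discontinuous, so the probability of reaching a target is included, and no non-lattice condition is needed.
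\item Under the same two assumptions, an $\eps$-saddle point of a finite game can be computed in quasi-polynomial time. For a fixed model and $\eps=N^{-p}$ the time is polynomial in $N$ (Theorem \ref{algorithm}).
\item Utilities with bounded absolute risk aversion may grow exponentially, and then rare histories decide the game. Under uniform mixing and pathwise nondegeneracy, $O(\log N)$ moments lose only $O(N^{-p})$ in money for such utilities, for any fixed $p$ (Theorem \ref{aversion}).
\end{itemize}
To our knowledge these results are new for one controller as well.

The method is to approximate the conditional law of the total reward, rather than the utility, by a nonlinear function of its moments. Several ingredients come from elsewhere. Recursions for conditional expectations of additive functionals are standard \cite{CMR}. Moment matching was used for sums of independent indicators by Daskalakis and Papadimitriou \cite{DP}. Normal approximation is known for discounted independent sums \cite{Gerber}, and Edgeworth expansions have been studied for uniformly elliptic inhomogeneous chains \cite{DH}. Our conditional chain is steered by the players and in general mixes only on average. The use of geometric weights to control high frequencies is familiar from Bernoulli convolutions \cite{Erdos}. Theorem \ref{aversion} uses Barvinok's interpolation method \cite{Barvinok} and an elementary form of the complex cone argument \cite{Rugh}.

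Section 2 contains the model and the assumptions. In Section 3 we solve a finite horizon game on the moments and study the conditional law of the reward. Section 4 treats the three classes of utilities. Section 5 gives the algorithm and Section 6 the lower bounds.

\section{Zero-Sum Game Model}
We work with the model of \cite{BS}, given by
\begin{align*}
(X,Y,A,B,\{A(x),B(x):x\in X\},C,Q).
\end{align*}
\begin{itemize}
\item The state is a pair $(x,y)$ in a product $X\times Y$ of Borel spaces. Only $x$ is observed.
\item At $x$, player 1 (the maximizer) and player 2 (the minimizer) simultaneously choose $a\in A(x)$ and $b\in B(x)$. These are nonempty subsets of the Borel spaces $A$ and $B$.
\item Player 2 then pays player 1 the unobserved amount $C(x,y,a,b)$.
\item The next state has law $Q(dx',dy'|x,y,a,b)=q(x',y'|x,y,a,b)\lambda(dx')\nu(dy')$, where $\lambda$ and $\nu$ are $\sigma$-finite.
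\end{itemize}
The initial observation is fixed, $Y_0$ has a known law $Q_0$, and $\beta$ is the discount factor. The following assumption is always in force. It is that of \cite{BS}, except for the normalization in (iii).

\begin{assumption}\label{basic}
(i) The correspondences $A(\cdot)$ and $B(\cdot)$ are continuous and compact valued. (ii) $C$ is continuous, and $q$ is bounded and continuous. (iii) $0\leq C\leq1$ and $1/2\leq\beta<1$.
\end{assumption}

A policy $\pi$ of player 1, or $\sigma$ of player 2, assigns at each time $n$ a distribution on the admissible actions as a measurable function of $H_n=(X_0,A_0,B_0,\ldots,X_n)$. We write $\PP^{\pi\sigma}$ and $\E^{\pi\sigma}$ for the resulting probability and expectation, and drop the superscripts in statements valid for all policies. Put
\begin{align*}
C_n=C(X_n,Y_n,A_n,B_n),\qquad S_n=\sum_{i<n}\beta^iC_i,\qquad N=\frac1{1-\beta}.
\end{align*}
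Thus $0\leq S_\infty\leq N$ and $1/4\leq\beta^N\leq1/e$. For a utility $U$ the payoff is $J_{\pi\sigma}=\E^{\pi\sigma}U(S_\infty)$.

\begin{definition}
A pair $(\pi^*,\sigma^*)$ is an $\eps$-saddle point if $J_{\pi\sigma^*}-\eps\leq J_{\pi^*\sigma^*}\leq J_{\pi^*\sigma}+\eps$ for all policies $\pi,\sigma$.
\end{definition}

Fix $k\geq1$ and let $M_n=(M_n^0,\ldots,M_n^k)$, where $M_n^j(dy)=\E[S_n^j1_{\{Y_n\in dy\}}|H_n]$. The measure $M_n^0$ is the ordinary filter. We have $M_0=(Q_0,0,\ldots,0)$. If $(X_n,A_n,B_n,X_{n+1})=(x,a,b,x')$, Bayes' rule gives
\begin{align}\label{update}
M_{n+1}^j(dy')&=\frac{\rho^j(x',y')\,\nu(dy')}{\int_Y\rho^0(x',y'')\,\nu(dy'')},\\
\rho^j(x',y')&=\sum_{i=0}^j\binom ji\int_Y\big(\beta^nC(x,y,a,b)\big)^{j-i}q(x',y'|x,y,a,b)\,M_n^i(dy).\nonumber
\end{align}
On the null event that the denominator is $0$ or $\infty$ we put $M_{n+1}=M_0$.

\begin{definition}
A $k$-moment policy is a policy whose decision at each time $n$ is a measurable function of $(n,X_n,M_n)$.
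\end{definition}

The next three assumptions are used only where stated. We write $\|\mu-\mu'\|=\sup_D|\mu(D)-\mu'(D)|$.

\begin{assumption}[Stable filter]\label{stable}
There are $K\geq1$ and $\gamma\in(0,1]$ such that, for every initial observation, every law of $Y_0$, all policies and all $n$,
\begin{align*}
\E\big\|\PP(Y_n\in\cdot\,|H_n,Y_0)-\PP(Y_n\in\cdot\,|H_n)\big\|\leq Ke^{-\gamma n}.
\end{align*}
\end{assumption}

\begin{assumption}[Hidden variance]\label{noise}
There are an integer $r\geq1$ and $\varsigma>0$ such that $\E\Var(S_r|H_r,Y_r)\geq\varsigma$ for every deterministic initial state $(x,y)$ and all policies. We say that this holds pathwise if in each case $\Var(S_r|H_r,Y_r)\geq\varsigma$ almost surely.
\end{assumption}

\begin{assumption}[Uniform mixing]\label{mixing}
There is $\delta\in(0,1]$ such that $q(x',y'|x,y,a,b)\geq\delta\,q(x',y'|x,\bar y,a,b)$ for all values of the variables.
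\end{assumption}

\begin{remark}
(1) Let $Y$ be finite and suppose only that $\|Q(\cdot|x,y,a,b)-Q(\cdot|x,\bar y,a,b)\|\leq1-\delta$ always. Then Assumption \ref{stable} holds with $\gamma=\delta/2$ and $K=\max\{1,\sqrt{\log|Y|}\}$, by an argument of Boyen and Koller \cite{BK}. Indeed, such a kernel contracts relative entropy by the factor $1-\delta$ \cite{DLM}. Hence the mutual information $I_n=I(Y_0;Y_n|H_n)$ satisfies
\begin{align*}
I_{n+1}\leq I(Y_0;X_{n+1},Y_{n+1}|H_n,A_n,B_n)\leq(1-\delta)I_n,\qquad I_0\leq\log|Y|,
\end{align*}
and Pinsker's inequality applies. Stability can also come from informative observations, without mixing \cite{GMR}.

(2) Suppose that all sets are finite, $q>0$, and no function $C(x,\cdot,a,b)$ is constant. Then Assumptions \ref{stable} and \ref{mixing} hold, and Assumption \ref{noise} holds pathwise with $r=2$, since the law of $Y_1$ given $(H_2,Y_0,Y_2)$ is bounded below. The constants do not depend on $\beta$.
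\end{remark}

Below, $c$ and $L$ are positive constants which may change from line to line and depend only on the parameters named in the statement being proved. Also $\ii=\sqrt{-1}$, and in Fourier integrals $\pi$ is the usual number.

\section{Finite Horizon Problem}
Fix a horizon $T$. For every pair of policies, the law of $(Y_0,\ldots,Y_T)$ given $H_T=h$ is the probability measure
\begin{align}\label{posterior}
P_h\ \propto\ Q_0(dy_0)\prod_{n<T}q(x_{n+1},y_{n+1}|x_n,y_n,a_n,b_n)\,\nu(dy_{n+1}).
\end{align}
Let $E_h$ be its expectation. Let $\kappa_j=\kappa_j(h)$ be the $j$th cumulant of $S_T$ under $P_h$, and put $\kappa=(\kappa_1,\ldots,\kappa_k)$. This vector is a polynomial function of $M_T^1(Y),\ldots,M_T^k(Y)$.

\begin{theorem}\label{reduced}
Let $G:\R^k\to\R$ be bounded and continuous. The game with payoff $\E^{\pi\sigma}G(\kappa)$ has a saddle point consisting of $k$-moment policies. If $|J_{\pi\sigma}-\E^{\pi\sigma}G(\kappa)|\leq\eps$ for all $\pi,\sigma$, this pair is a $2\eps$-saddle point of the original game.
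\end{theorem}

\begin{proof}
By \eqref{update}, $(X_n,M_n)$ is a controlled Markov chain for the observed history. The vector $M_n$ ranges over tuples of finite measures with $M^0(Y)=1$ and $M^j\leq(\sum_{i<n}\beta^i)^jM^0$. We give these tuples the weak topology.

We check that the transition is weakly continuous. Let $(x_l,M_l,a_l,b_l)$ converge. By Assumption \ref{basic}, the functions $\rho_l^j$ converge pointwise to the corresponding $\rho^j$. Both $\rho_l^0$ and $\rho^0$ are probability densities, and $\rho_l^j\leq N^j\rho_l^0$. So Scheff\'e's lemma gives convergence in $L^1(\lambda\otimes\nu)$ for every $j$. Every subsequence then has a further subsequence along which $\rho_l^j(x',\cdot)$ converges in $L^1(\nu)$ for almost every $x'$. The updated vectors converge at those $x'$ where the limiting denominator is positive and finite, and the laws of $x'$ converge in total variation. This proves the claim.

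Now work backwards from the terminal payoff $G(\kappa)$. At each step the one-shot game has a bounded payoff which is continuous in state and actions. It has a value \cite{Fan}, which is continuous by the maximum theorem, and both players have measurable optimal decision rules \cite{BP}. When one player follows these rules, the values form a submartingale (for player 1) or a supermartingale (for player 2), whatever the opponent does. Hence the rules give a saddle point. From time $T$ on, use any admissible rules depending on $X_n$. The last assertion is immediate.
\end{proof}

It remains to find $G$. By \eqref{posterior}, the hidden process is a Markov chain under $P_h$. Given $Y_n$ and $Y_{n'}$, where $n<n'$, the states between them are independent of the other states. Their law depends only on $Y_n$, $Y_{n'}$ and the part of $h$ between these times. We call it the \emph{bridge}, and take it to be a fixed path when its normalizing constant is $0$ or $\infty$.

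Let $T=m\ell$ with positive integers $m,\ell$. Define $\tilde P_h$ by drawing $Y_0,Y_m,\ldots,Y_{\ell m}$ independently, with laws
\begin{align*}
\varpi_i=\PP(Y_{im}\in\cdot\,|H_{\min\{(i+1)m,T\}}),\qquad 0\leq i\leq\ell,
\end{align*}
and filling the gaps with bridges. Put $\Delta=\|P_h-\tilde P_h\|$.

\begin{lemma}\label{decouple}
Under Assumption \ref{stable} we have \textup{(a)} $\E\Delta\leq\ell Ke^{-\gamma m}$, and \textup{(b)} $(\E\kappa_j^2)^{1/2}\leq LN$ for $j\geq2$, where $L$ depends only on $j,K,\gamma$.
\end{lemma}

\begin{proof}
Let $n<n'\leq T$. By \eqref{posterior}, the law of $Y_n$ given $H_T,Y_{n'},\ldots,Y_T$ is $\PP(Y_n\in\cdot\,|H_{n'},Y_{n'})$. Put
\begin{align*}
\eta_{nn'}(h)=E_h\big\|\PP(Y_n\in\cdot\,|H_{n'},Y_{n'})-\PP(Y_n\in\cdot\,|H_{n'})\big\|.
\end{align*}
Then $\E\eta_{nn'}$ is the expected distance between the joint law of $(Y_n,Y_{n'})$ given $H_{n'}$ and the product of its marginals. This quantity is symmetric in the two variables. So Assumption \ref{stable}, applied to the game restarted at time $n$ from the current filter, gives
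\begin{align}\label{eta}
\E\eta_{nn'}\leq Ke^{-\gamma(n'-n)}.
\end{align}
Generate $Y_{\ell m},Y_{(\ell-1)m},\ldots,Y_0$ in this order under both laws, and couple each step optimally. This gives $\Delta\leq\sum_{i<\ell}\eta_{im,(i+1)m}$, which proves (a).

For (b), expand $\kappa_j$ into joint cumulants of $C_{n_1},\ldots,C_{n_j}$ with $n_1\leq\cdots\leq n_j$. Each has weight at most $j!\beta^{n_1}$. Let $g$ be the largest gap between consecutive indices. If $g>0$ and this gap is $(n,n')$, the law of $(Y_0,\ldots,Y_n)$ and $(Y_{n'},\ldots,Y_T)$ is within $\eta_{nn'}$ of a product law. The joint cumulant vanishes for a product law and is a fixed polynomial in moments lying in $[0,1]$. So its absolute value is at most $L\eta_{nn'}$. Since $\eta_{nn'}\leq1$, its $L^2$ norm is at most $Le^{-\gamma g/2}$ by \eqref{eta}. This also holds for $g=0$. There are at most $(g+1)^{j-1}$ tuples with given $n_1$ and $g$, and summation proves (b).
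\end{proof}

Let $\tilde\kappa_j$ and $\tilde\phi$ be the cumulants and the characteristic function of $S_T$ under $\tilde P_h$. Let $W_1$ be the Wasserstein distance, that is, the largest difference of integrals of $1$-Lipschitz functions.

\begin{lemma}\label{blocks}
The following hold for any choice of the laws $\varpi_i$.
\begin{itemize}
\item[(a)] The $W_1$ distance between the law of $S_T$ under $\tilde P_h$ and the normal law $\mathcal N(\tilde\kappa_1,\tilde\kappa_2)$ is at most $Lm$, where $L$ is absolute.
\item[(b)] $|\tilde\kappa_j|\leq j!\,\ell(17m)^j$, and $\tilde\phi(t)=\exp\big(\sum_{j\geq1}\tilde\kappa_j(\ii t)^j/j!\big)$ for $17m|t|<1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\zeta_i$ consist of $Y_{im}$ and an independent uniform variable used to draw the following bridge. The $\zeta_i$ are independent, and $\xi_i=S_{(i+1)m}-S_{im}\in[0,m]$ is a function of $(\zeta_i,\zeta_{i+1})$. Thus the $\xi_i$ are $1$-dependent: two subfamilies with no equal or adjacent indices are independent.

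(a) With $\xi_{-1}=\xi_\ell=0$, and expectations taken under $\tilde P_h$, put
\begin{align*}
D_i=\xi_{i-1}-E[\xi_{i-1}|\zeta_{i-1}]+E[\xi_i|\zeta_i]-E\xi_i,\qquad0\leq i\leq\ell.
\end{align*}
These are $1$-dependent martingale differences, with $|D_i|\leq2m$ and $\sum_iD_i=S_T-\tilde\kappa_1$. In particular $\sum_iED_i^2=\tilde\kappa_2$, which we may assume positive. Stein's method \cite[Section 3.2]{Ross} shows that a sum of centered $1$-dependent variables $D_i$, of total variance $v$, is within
\begin{align*}
L\Big(v^{-1}\sum_iE|D_i|^3+v^{-1/2}\Big(\sum_iED_i^4\Big)^{1/2}\Big)
\end{align*}
of $\mathcal N(0,v)$ in $W_1$. Here each of the two terms in the bracket is at most $2m$.

(b) By \cite[Theorem 9.1.7]{FMN}, a sum of $\ell$ variables bounded by $m$, with a dependency graph of maximal degree $d$, has $j$th cumulant at most $2^{j-1}j^{j-2}\ell(d+1)^{j-1}m^j$ in absolute value. Use $d\leq2$ and $j^j\leq e^jj!$. The formula for $\tilde\phi$ follows by analytic continuation from a neighbourhood of $0$.
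\end{proof}

We now come to the role of discounting. Put
\begin{align*}
\phi(t)=E_he^{\ii tS_T},\qquad\omega(z)=\sup_sP_h(s\leq S_T\leq s+z).
\end{align*}
However large $t$ is, $t\beta^n$ spends of order $N$ stages in a range where the hidden variance damps $\phi$.

\begin{lemma}\label{smooth}
Under Assumption \ref{noise} there are $c_0>0$ and $L_0\geq1$, depending only on $r,\varsigma$, such that
\begin{itemize}
\item[(a)] $\E|\phi(t)|\leq\exp(-c_0N\min\{t^2,1\})$ if $t>0$ and $T\geq L_0N(1+\log^+t)$;
\item[(b)] $\E\,\omega(e^{-L_0\Lambda})\leq e^{-\Lambda}$ if $\Lambda\geq1$ and $T\geq L_0N\Lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal G$ be generated by $H_T$ and the $Y_{ir}$ with $ir\leq T$. Let $\mathcal F_n$ be generated by $H_n,Y_0,\ldots,Y_n$. For $(i+1)r\leq T$ put $R_i=\sum_{j<r}\beta^jC_{ir+j}\in[0,r]$. Given $\mathcal G$, the variable $S_T$ is the sum of the independent terms $\beta^{ir}R_i$ and an independent remainder. The conditional law of $R_i$ is determined by a bridge, so it is $\mathcal F_{(i+1)r}$-measurable. Its variance $V_i$ satisfies $\E[V_i|\mathcal F_{ir}]\geq\varsigma$.

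(a) Put $u_i=t\beta^{ir}$. If $u_i\leq1/r$, apply the inequality $\cos z\leq1-z^2/3$, valid for $|z|\leq1$, to the difference of two conditionally independent copies of $u_iR_i$. This gives
\begin{align*}
\big|\E[e^{\ii u_iR_i}|\mathcal G]\big|\leq1-u_i^2V_i/3.
\end{align*}
Let $i_0$ be the first index with $u_{i_0}\leq1/r$. Then $i_0r\leq N\log^+(rt)+r$ and $u_{i_0}\geq\min\{t,2^{-r}/r\}$. The blocks with $i_0\leq i<i_0+N/r$ end before $T$ if $L_0$ is large, and they have $u_i\geq u_{i_0}/4$. Successive conditioning over these blocks gives
\begin{align*}
\E|\phi(t)|\leq\E\prod_i(1-u_i^2V_i/3)\leq\exp\Big(-\frac{\varsigma Nu_{i_0}^2}{48r}\Big).
\end{align*}

(b) Put $d=\sqrt{\varsigma/2}\leq r$. Let $w_i$ be the largest conditional probability that $R_i$ lies in a closed interval of length $d$. Then $V_i\leq d^2+r^2(1-w_i)$, so $\E[w_i|\mathcal F_{ir}]\leq1-\varsigma/(2r^2)$. Let $p$ be the least integer with $\vartheta:=\beta^{pr}\leq d/(4r)$. Then $pr\leq LN$ and $\vartheta\geq c$. Put $n=\lceil2r^2\Lambda/\varsigma\rceil$. We have $npr\leq T$ if $L_0$ is large.

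Condition on $\mathcal G$ and on all terms of $S_T$ other than $\vartheta^jR_{jp}$, $0\leq j<n$. Suppose that $S_T$ lies in a given interval of length $d\vartheta^n/2$. Then each $R_{jp}$ lies in an interval determined by $R_0,R_p,\ldots,R_{(j-1)p}$, of length at most $d/2+r\vartheta/(1-\vartheta)\leq d$. The conditional probability of this is at most $\prod_{j<n}w_{jp}$. This bound does not depend on the interval, and its expectation is at most $e^{-\Lambda}$. Finally $d\vartheta^n/2\geq e^{-L_0\Lambda}$ for large $L_0$.
\end{proof}

\section{Infinite Horizon Problem}
We consider three classes of utilities in turn.

\medskip
\noindent\textbf{Lipschitz utility function:} Here stability of the filter is the only further assumption.

\begin{theorem}\label{lipschitz}
Suppose that Assumption \ref{stable} holds and $U$ is $1$-Lipschitz on $[0,N]$. Then there is an $L\gamma^{-1}\log(KN)$-saddle point in $2$-moment policies, where $L$ is an absolute constant.
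\end{theorem}

\begin{proof}
Extend $U$ continuously by constants. Let $G(w_1,w_2)$ be its integral with respect to $\mathcal N(w_1,w_2^+)$. Take $\ell=\lceil N^2\rceil$, $m=\lceil\gamma^{-1}\log(KN^2\ell)\rceil$ and $T=m\ell$. Then $0\leq S_\infty-S_T\leq1$, and $\E\Delta\leq N^{-2}$ by Lemma \ref{decouple}.

The laws of $S_T$ under $P_h$ and $\tilde P_h$ can be coupled at $L^2$ distance at most $N\sqrt\Delta$. This number bounds their $W_1$ distance, the difference of their means, and the difference of their standard deviations. Lemma \ref{blocks}(a) therefore gives
\begin{align*}
|E_hU(S_T)-G(\kappa_1,\kappa_2)|\leq Lm+3N\sqrt\Delta.
\end{align*}
Hence $|J_{\pi\sigma}-\E^{\pi\sigma}G(\kappa)|\leq Lm+4$, and Theorem \ref{reduced} applies.
\end{proof}

\noindent\textbf{Bounded monotone utility function:} Let $U:[0,N]\to[0,1]$ be nondecreasing. For $u\in[0,1]$ let $s_u=\inf\{s:U(s)>u\}$, with $\inf\emptyset=N+1$. Given $t_0>0$ and $w\in\R^k$, put
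\begin{align}
\psi_w(t)&=\exp\Big(\sum_{j=1}^kw_j\frac{(\ii t)^j}{j!}\Big),\nonumber\\
G(w)&=\Big[\frac12+\frac1\pi\int_0^1\int_0^{t_0}\operatorname{Im}\big(e^{-\ii ts_u}\psi_w(t)\big)\frac{dt}t\,du\Big]_0^1,\label{terminal}
\end{align}
where $[z]_0^1$ is the point of $[0,1]$ nearest to $z$. The integrand extends continuously to $t=0$, so $G$ is continuous.

\begin{lemma}\label{inversion}
Under Assumption \ref{noise} there are $L,L_1$, depending only on $r,\varsigma$, with the following property. Let $\Lambda\geq\max\{1,\log N\}$, $T\geq L_1N\Lambda$ and $t_0=L_1\sqrt{\Lambda/N}$. Then
\begin{itemize}
\item[(a)] $|\E U(S_\infty)-\E U(S_T)|\leq e^{-\Lambda}$;
\item[(b)] if $t_0\leq1$, then for every $k$ and every $H_T$-measurable $w\in\R^k$,
\begin{align*}
|\E U(S_\infty)-\E G(w)|\leq Le^{-\Lambda}+\E\min\Big\{1,\int_0^{t_0}|\phi(t)-\psi_w(t)|\frac{dt}t\Big\}.
\end{align*}
\end{itemize}
\end{lemma}

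\begin{proof}
Put $t_1=e^{L_0\Lambda}$. For large $L_1$ we have $0\leq S_\infty-S_T\leq1/t_1$. Also $U=\int_0^11_{\{U>u\}}du$, and $\{U>u\}$ is the trace on $[0,N]$ of a half-line starting at $s_u$. So (a) follows from Lemma \ref{smooth}(b).

Fix a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $[-1,1]$. Let
\begin{align*}
\Xi(z)=\frac12+\frac1\pi\int_0^\infty\chi(t)\frac{\sin tz}t\,dt.
\end{align*}
Then $\Xi'$ is an even Schwartz function with integral $1$. Hence $\Xi(z)$ differs from each of $1_{\{z>0\}}$ and $1_{\{z\geq0\}}$ by at most $L(1+|z|)^{-2}$. Put $z=t_1(S_T-s_u)$ and take expectations. Since $t_0\leq t_1/2$, we get
\begin{align*}
\Big|P_h(U(S_T)>u)-\frac12-\frac1\pi\int_0^{t_0}\operatorname{Im}\big(e^{-\ii ts_u}\phi(t)\big)\frac{dt}t\Big|\leq L\omega(1/t_1)+\int_{t_0}^{t_1}|\phi(t)|\frac{dt}t.
\end{align*}
By Lemma \ref{smooth}, the right side has expectation at most $Le^{-\Lambda}+e^{-c_0L_1^2\Lambda}\log(t_1/t_0)$. This is $O(e^{-\Lambda})$ for large $L_1$. Now integrate over $u$ and replace $\phi$ by $\psi_w$. The truncation in \eqref{terminal} does not increase the error and makes it at most $1$.
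\end{proof}

\begin{theorem}\label{monotone}
Suppose that Assumptions \ref{stable} and \ref{noise} hold, and let $k\geq2$. For every nondecreasing $U:[0,N]\to[0,1]$ there is an $L(1-\beta)^{(k-1)/2}$-saddle point in $k$-moment policies, where $L$ depends only on $k,K,\gamma,r,\varsigma$.
\end{theorem}

\begin{proof}
We may assume that $N$ is large. Take
\begin{align*}
\Lambda=k\log N,\quad\ell=\lceil L_1N\Lambda\rceil,\quad m=\lceil\gamma^{-1}\log(K\ell N^{6k})\rceil,\quad T=m\ell,
\end{align*}
and take $t_0$ as in Lemma \ref{inversion}. Thus $\ell=O(N\log N)$ and $mt_0=O(N^{-1/2}\log^{3/2}N)$. By Lemma \ref{decouple}(a), the event $\{\Delta\leq N^{-3k}\}$ fails with probability at most $N^{-3k}$. On this event, since $0\leq S_T\leq N$,
\begin{align*}
|\phi(t)-\tilde\phi(t)|\leq tN\Delta,\qquad|\kappa_j-\tilde\kappa_j|\leq LN^j\Delta\leq LN^{-k}\quad(j\leq k+1).
\end{align*}
By Lemma \ref{blocks}(b), for $0\leq t\leq t_0$ we have $\psi_\kappa(t)=\tilde\phi(t)e^{-z(t)}$, where
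\begin{align*}
z(t)=\sum_{j\leq k}(\tilde\kappa_j-\kappa_j)\frac{(\ii t)^j}{j!}+\sum_{j>k}\tilde\kappa_j\frac{(\ii t)^j}{j!}.
\end{align*}
As $k\geq2$, we have $|z(t)|\leq LN^{-k}+2\ell(17mt_0)^3\leq1$. Keeping the term $j=k+1$ separate gives
\begin{align*}
|z(t)|\leq LN^{-k}t+|\kappa_{k+1}|t^{k+1}+2\ell(17mt)^{k+2}.
\end{align*}
Now $|\psi_\kappa-\tilde\phi|\leq2|z||\tilde\phi|$, so $|\phi-\psi_\kappa|\leq3tN\Delta+2|z||\phi|$. Therefore
\begin{align*}
\int_0^{t_0}|\phi(t)-\psi_\kappa(t)|\frac{dt}t\leq2\int_0^{t_0}|\kappa_{k+1}|\,|\phi(t)|\,t^k\,dt+N^{-k/2}(\log N)^L.
\end{align*}
By the Cauchy--Schwarz inequality and Lemmas \ref{decouple}(b) and \ref{smooth}(a), the first term has expectation at most
\begin{align*}
LN\int_0^\infty t^ke^{-c_0Nt^2/2}\,dt\leq LN^{-(k-1)/2}.
\end{align*}
Lemma \ref{inversion}(b) with $w=\kappa$ and Theorem \ref{reduced} complete the proof.
\end{proof}

\noindent\textbf{Utility function with bounded risk aversion:} Let $\alpha>0$. We say that $U\in C^1(\R)$ has absolute risk aversion bounded by $\alpha$ if $U'>0$ and $\log U'$ is $\alpha$-Lipschitz. Since $U$ may grow exponentially, we measure the loss in money.

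\begin{theorem}\label{aversion}
Suppose that Assumption \ref{mixing} holds and $U$ has absolute risk aversion bounded by $\alpha$.
\begin{itemize}
\item[(a)] There is $L$, depending only on $\delta,\alpha$, such that for $k=\lceil L\log N\rceil$ and $\eps=L\log N$ some $k$-moment policies $\pi^*,\sigma^*$ satisfy
\begin{align}\label{fee}
\E^{\pi\sigma^*}U(S_\infty-\eps)\leq\E^{\pi^*\sigma}U(S_\infty+\eps)\quad\text{for all }\pi,\sigma.
\end{align}
\item[(b)] Suppose also that Assumption \ref{noise} holds pathwise, and let $p\geq1$. Then the same holds with $\eps=LN^{-p}$, where $L$ now depends also on $p,r,\varsigma$. If $U$ is concave or convex, the policies can be chosen to form an $LN^{-p}$-saddle point for the certainty equivalent $U^{-1}(J_{\pi\sigma})$.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that $N$ is large. Put $T=\lceil N^2\rceil$, $\Theta=\alpha+1$, $d=\delta^2$ and $\tau=d^2/8$. In case (a) put $p=1$ and $v=22\tau^{-2}\log N$. In case (b) put $v=N^{-p}$. For a law $\mu$, let $Z_\mu(z)=\int e^{zs}\mu(ds)$ and $\mu_\theta(ds)=e^{\theta s}\mu(ds)/Z_\mu(\theta)$. Let $\mathcal M$ be the set of laws on $[0,N]$ such that
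\begin{itemize}
\item[(i)] $Z_\mu$ has no zero with $|\operatorname{Im}z|<2\tau$;
\item[(ii)] each $\mu_\theta$ gives mass at least $N^{-5}$ to the closed interval of radius $1$ around its mean;
\item[(iii)] in case (b), $|Z_\mu(\theta+\ii t)|\leq e^{-cN}Z_\mu(\theta)$ for $|\theta|\leq\Theta$ and $\tau\leq|t|\leq N^p$.
\end{itemize}
These conditions are weakly closed, the first by Hurwitz's theorem. So $\mathcal M$ is compact.

\emph{Step 1. Almost surely, the law of $S_T$ under $P_h$ lies in $\mathcal M$.} Tilt $P_h$ by $e^{\theta S_T}$. The result is a Markov chain whose kernel $p_n(y,dy')$ is proportional to $q(x_{n+1},y'|x_n,y,a_n,b_n)$ times a measure in $y'$ alone. By Assumption \ref{mixing},
\begin{align}\label{doeblin}
p_n(y,\cdot)\geq d\,p_n(\bar y,\cdot)\quad\text{for all }y,\bar y.
\end{align}

For (i), let $|t|\leq d^2/4$. Define $f_T=1$ and $f_n(y)=e^{\ii t\beta^nC(x_n,y,a_n,b_n)}p_nf_{n+1}(y)$. We claim that $f_n$ has no zero and $|f_n(y)/f_n(\bar y)-1|\leq d/2$. If this holds for $f=f_{n+1}$, every average of $f$ has modulus at least $(1-d/2)\sup|f|$. Also $|p_nf(y)-p_nf(\bar y)|\leq(1-d)(d/2)\sup|f|$ by \eqref{doeblin}. Hence
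\begin{align*}
\Big|\frac{f_n(y)}{f_n(\bar y)}-1\Big|\leq\frac d2\cdot\frac{1-d}{1-d/2}+|t|\leq\frac d2.
\end{align*}
The ratio $Z_\mu(\theta+\ii t)/Z_\mu(\theta)$ is an average of $f_0$, so it is not zero.

For (ii), let $s$ be the tilted mean of $S_T$. Take two independent copies $Y,Y'$ of the tilted chain. With probability at least $(N+1)^{-2}$, the reward of $Y$ is at least $s-1$ and that of $Y'$ is at most $s+1$. Consider the paths $(Y_0,\ldots,Y_{n-1},Y_n',\ldots,Y_T')$ for $0\leq n\leq T$. Their rewards pass from that of $Y'$ to that of $Y$ in steps of at most $1$. On the above event one of them lies in $[s-1,s+1]$. By \eqref{doeblin}, the law of each such path is at most $d^{-1}$ times that of the chain. Thus $\mu_\theta([s-1,s+1])\geq d(T+1)^{-1}(N+1)^{-2}\geq N^{-5}$.

For (iii), note that the tilt preserves the conditional independence of the blocks in Lemma \ref{smooth}. Their conditional variances remain at least $e^{-\Theta r}\varsigma$. So the proof of Lemma \ref{smooth}(a) applies for almost every $h$ and gives (iii) for a suitable $c$.

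\emph{Step 2. The moments determine the transform.} Let $\mu,\mu'\in\mathcal M$ have the same first $k$ cumulants. Let $g$ map the rectangle $\{|\operatorname{Re}z|<2\Theta,\ |\operatorname{Im}z|<2\tau\}$ conformally onto the unit disc, with $g(0)=0$. On this rectangle $\log Z_\mu$ is analytic, vanishes at $0$, and has real part at most $2\Theta N$. By Carath\'eodory's inequality, the Taylor coefficients of $(\log Z_\mu)\circ g^{-1}$ have modulus at most $4\Theta N$. The same is true for $\mu'$, and the first $k$ coefficients agree.

On $\Omega=\{|\operatorname{Re}z|\leq\Theta,\ |\operatorname{Im}z|\leq\tau\}$ we have $|g|\leq\varrho$ for some $\varrho<1$ depending only on $\delta,\alpha$. So $|\log Z_\mu-\log Z_{\mu'}|\leq LN\varrho^k|z|$ there. For $k=\lceil L\log N\rceil$ with $L$ large,
\begin{align}\label{transform}
|Z_\mu(z)-Z_{\mu'}(z)|\leq N^{-p-9}|z|\,Z_\mu(\operatorname{Re}z),\qquad z\in\Omega.
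\end{align}
In particular $Z_{\mu'}\leq2Z_\mu$ on $[-\Theta,\Theta]$.

\emph{Step 3. The transform determines the expected utility.} Let $\bar\mu,\bar\mu'$ be the convolutions of $\mu,\mu'$ with $\mathcal N(0,v)$. Let $F$ be the difference of their distribution functions. Then $\int e^{zs}F(s)\,ds=-z^{-1}(Z_\mu(z)-Z_{\mu'}(z))e^{vz^2/2}$. Fourier inversion along $z=\theta+\ii t$ gives
\begin{align}\label{cdf}
|F(s)|\leq N^{-p-8}Z_{\bar\mu}(\theta)e^{-\theta s},\qquad s\in\R,\ |\theta|\leq\Theta.
\end{align}
Here we use \eqref{transform} for $|t|\leq\tau$. For $|t|>\tau$ the factor $e^{-vt^2/2}$ suffices in case (a). In case (b) we use (iii) up to $N^p$ and that factor beyond.

As $\theta$ runs over $[-\Theta,\Theta]$, the mean $s$ of $\bar\mu_\theta=\mu_\theta*\mathcal N(v\theta,v)$ runs over an interval $I$ of length at most $N+2v\Theta$. By (ii), $\bar\mu_\theta([s-2,s+2])\geq cN^{-5}(\log N)^{-1/2}$. Undoing the tilt on $[s-2,s+2]$ gives
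\begin{align*}
U'(s)Z_{\bar\mu}(\theta)e^{-\theta s}\leq N^6\int U'\,d\bar\mu.
\end{align*}
With \eqref{cdf}, this bounds $U'|F|$ on $I$ by $N^{-p-2}\int U'd\bar\mu$. Outside $I$, use \eqref{cdf} with $\theta=\pm\Theta$. Since $\Theta=\alpha+1$, the same bound holds there with the extra factor $e^{-\operatorname{dist}(s,I)}$. Therefore
\begin{align*}
\Big|\int U\,d\bar\mu-\int U\,d\bar\mu'\Big|\leq\int U'|F|\,ds\leq2N^{-p-1}\int U'\,d\bar\mu.
\end{align*}
On the other hand $|U(s\pm N^{-p})-U(s)|\geq e^{-\alpha}N^{-p}U'(s)$. Moreover $U$ is a concave function of $e^{\alpha s}$ and a convex function of $-e^{-\alpha s}$. By Jensen's inequality, as in \cite{Pratt}, its mean under $\mathcal N(s,v)$ lies between $U(s-\alpha v/2)$ and $U(s+\alpha v/2)$. With $\eps_0=N^{-p}+\alpha v/2$ we conclude that
\begin{align}\label{sandwich}
\int U(s-\eps_0)\,\mu(ds)<\int U\,d\bar\mu'<\int U(s+\eps_0)\,\mu(ds).
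\end{align}

\emph{Step 4. Conclusion.} By compactness there is $\eps_1>0$ such that \eqref{sandwich} holds whenever the cumulant vectors of $\mu,\mu'\in\mathcal M$ are within $\eps_1$. Cover the set of these vectors by finitely many open balls of radius $\eps_1$, centered at the vectors of laws $\mu^{(l)}\in\mathcal M$. Take a subordinate continuous partition of unity $(w_l)$. Extend $G=\sum_lw_l\int U\,d\bar\mu^{(l)}$ to a bounded continuous function on $\R^k$. Since $S_\infty-S_T\leq N^{-p}$, Step 1 and \eqref{sandwich} give, with $\eps=\eps_0+N^{-p}$,
\begin{align}\label{money}
\E U(S_\infty-\eps)\leq\E G(\kappa)\leq\E U(S_\infty+\eps).
\end{align}
So the saddle point of Theorem \ref{reduced} satisfies \eqref{fee}.

Finally, let $U$ be concave or convex and put $s_*=U^{-1}(J_{\pi\sigma})$. The positive and negative parts of $U(S_\infty)-U(s_*)$ have the same mean, and one of them is at most $NU'(s_*)$. Since $|U'(s)-U'(s_*)|\leq\alpha|U(s)-U(s_*)|$, we get $\E U'(S_\infty)\leq(1+2\alpha N)U'(s_*)$. Apply \eqref{money} in case (b), with $p+1$ in place of $p$. It gives $|\E G(\kappa)-U(s_*)|\leq LN^{-p}U'(s_*)$. Hence $|U^{-1}(\E G(\kappa))-s_*|\leq LN^{-p}$ for all policies, which proves the last assertion.
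\end{proof}

\section{Computational Problem}
In this section $X,Y,A,B$ are finite, and $C,Q,Q_0,\beta$ are rational. The utility is a nondecreasing step function with values in $[0,1]$, given by its rational jump points and values. These data, a rational $\eps\in(0,1)$ and the constant $K$ form the input. The constants $\gamma,r,\varsigma$ are fixed. Put
\begin{align*}
D=2|X||A||B|,\qquad\Lambda=\log(4K|Y|N/\eps).
\end{align*}

\begin{theorem}\label{algorithm}
Under Assumptions \ref{stable} and \ref{noise}, an $\eps$-saddle point can be computed in time $D^{L\Lambda^6}$ times a polynomial in the input length. If $\Lambda^4\leq N$, the first factor can be replaced by $D^{L\Lambda^2/\log N}$. Here $L$ depends only on $\gamma,r,\varsigma$.
\end{theorem}

\begin{proof}
Let $N_0$ be a large constant. Suppose first that $N<\max\{N_0,\Lambda^4\}$. By Lemma \ref{inversion}(a) it suffices to solve the game of length $T=\lceil L_1N\Lambda\rceil=O(\Lambda^5)$. Compute $E_hU(S_T)$ for each $h$ by listing the hidden paths. Then use backward induction on histories, solving matrix games by linear programming and rounding values to precision $e^{-\Lambda}/T$. This gives the first time bound. It also gives the second when $\Lambda^4\leq N<N_0$.

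Now let $N\geq\max\{N_0,\Lambda^4\}$. Take $t_0$ as in Lemma \ref{inversion}, and put
\begin{align*}
\ell=\lceil L_1N\Lambda\rceil,\quad m=\lceil10\Lambda/\gamma\rceil,\quad T=m\ell,\quad k=\lceil30\Lambda/\log N\rceil.
\end{align*}
Then $T\leq e^{2\Lambda}$ and $17mt_0\leq N^{-1/10}\leq1/2$. We replace the moment vector by a short window of observations and $k$ counters.

\emph{Step 1. Local filters.} For $n>m$, let $\hat M_n^0$ be the filter computed from the last $m$ stages with a uniform prior at time $n-m$. For $n\leq m$ let it be the true filter. Undefined posteriors are taken to be uniform. Compare both filters with the one started from $Y_{n-m}$. Every prior has density at most $|Y|$ with respect to the uniform one, so Assumption \ref{stable} gives
\begin{align}\label{window}
\E\|M_n^0-\hat M_n^0\|\leq(1+|Y|)Ke^{-\gamma m}\leq2e^{-9\Lambda}.
\end{align}
Compute $\varpi_i$ from $\hat M_{im}^0$, instead of $M_{im}^0$, and the next block of observations. A Bayes update at most doubles the expected distance between two priors. From now on $\tilde P_h$ and $\Delta$ refer to these new laws. By Lemma \ref{decouple}(a) and \eqref{window}, $\E\Delta\leq e^{-2\Lambda}$.

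\emph{Step 2. Counters.} A joint cumulant of the $1$-dependent variables $\xi_i$ vanishes unless their indices form a set of consecutive integers. Grouping terms by their largest index, we get $\tilde\kappa_j=\sum_{i<\ell}g_{ij}$ for $j\leq k$. Here $g_{ij}$ is the $j$th cumulant of $\xi_{i-k+1}+\cdots+\xi_i$ minus that of $\xi_{i-k+1}+\cdots+\xi_{i-1}$, with negative indices omitted. It depends only on the part of $H_T$ between times $(i-k)m$ and $(i+2)m$. Binomial recursions as in \eqref{update}, applied within and then across the bridges, compute it exactly in time polynomial in $T$ and the input length.

Round each $g_{ij}$ to a multiple of $1/\lceil\ell e^\Lambda\rceil$, and let $w_j$ be the sum of the rounded numbers. By Lemma \ref{blocks}(b), $|g_{ij}|\leq2k\,j!(17m)^j$. This is $e^{O(\Lambda)}$, because $k\log(km)=O(\Lambda)$. So the vector of partial sums takes $e^{O(k\Lambda)}$ values. The same lemma shows that on $[0,t_0]$ we have $\psi_w=\tilde\phi e^{-z}$, with
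\begin{align*}
|z(t)|\leq2e^{-\Lambda}t+2\ell(17mt)^{k+1}\leq2e^{-\Lambda}\big(t+(t/t_0)^{k+1}\big).
\end{align*}
Since $|\phi-\tilde\phi|\leq tN\Delta$, Lemma \ref{inversion}(b) gives $|J_{\pi\sigma}-\E^{\pi\sigma}G(w)|\leq Le^{-\Lambda}$.

\emph{Step 3. A finite game.} Let the next observation be generated from $\hat M_n^0$ instead of $M_n^0$. By \eqref{window}, this changes the law of $H_T$ by at most $2Te^{-9\Lambda}$, for every pair of policies. With terminal payoff $G(w)$ we now have a completely observable Markov game. Its state consists of the time, the last $(k+2)m$ stages, and the partial sums. The number of states is at most $D^{O(k\Lambda)}$, and the reachable ones can be listed forwards.

For reachable $w$ we have $|\psi_w|\leq e$ on $[0,t_0]$ and $|w_j|\leq e^{O(\Lambda)}$. So the integrand in \eqref{terminal} is $e^{O(\Lambda)}$-Lipschitz in $t$, and a Riemann sum with $e^{O(\Lambda)}$ nodes evaluates $G(w)$ within $e^{-\Lambda}$. Backward induction with rounding, as before, produces an $Le^{-\Lambda}$-saddle point of the original game. Since $e^{-\Lambda}\leq\eps/N_0$, the proof is complete.
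\end{proof}

\section{Lower Bounds}
The errors in Theorems \ref{lipschitz} and \ref{monotone} cannot be improved, even with a single controller.

\begin{theorem}\label{lower}
Fix $k\geq1$. There is $c>0$ with the following property. For every large integer $N$ and each case below, there are a finite model with $\beta=1-1/N$ and a nondecreasing utility $U$ which admit no $\eps$-saddle point in $k$-moment policies. Player 2 has one action, and the constants in the assumptions depend only on $k$.
\begin{itemize}
\item[(a)] Assumption \ref{stable} holds, $U$ is $1$-Lipschitz, and $\eps=c\log N$.
\item[(b)] For $k\geq2$: Assumptions \ref{stable}--\ref{mixing} hold, $0\leq U\leq1$, and $\eps=cN^{-(k-1)/2}$.
\item[(c)] For $k=1$: Assumptions \ref{stable} and \ref{mixing} hold, $U$ is $1$-Lipschitz, and $\eps=c\sqrt N$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $Y=\{0,1\}^k$, with the uniform law. For $i\in\{0,1\}$ put
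\begin{align*}
c_i(y)=\frac{y_1+\cdots+y_{k+1}}{10(k+1)},
\end{align*}
where the bit $y_{k+1}$ is chosen so that the numerator has parity $i$. Any $k$ of the bits are independent and fair, while the mean of the product of all $k+1$ bits depends on $i$. So $c_0$ and $c_1$ have the same first $k$ moments and different moments of order $k+1$.

All the examples share one decision. The observable state counts time up to $N$. A fair coin $i$, the type, is displayed at times $1,\ldots,N-1$ and then erased. An uncontrolled mechanism, described below, pays amounts in $[0,1/10]$ with discounted total $R$. Player 1 has a choice only at time $N$. If he \emph{stays}, he receives a further $0.45$ at every later stage. If he \emph{gambles}, a public lottery gives him either $0.9$ at every later stage or nothing further.

Let $d=0.45N\beta^{N+1}$, which exceeds $N/10$. Given a nondecreasing $u$ on $[0,N/10]$, extend it by its endpoint values and put $U(s)=u(s-d)$. Staying yields $u(R)$. By the choice of the odds, gambling can be made worth any prescribed number in $[u(0),u(N/10)]$, whatever the type.

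Suppose that there is an event determined by $H_N$, independent of the type and of probability at least $1/2$, on which $(X_N,M_N)$ is constant and $\E[u(R)|H_N]=u_i$ depends only on the type. Let gambling be worth $(u_0+u_1)/2$. On this event every $k$-moment policy earns $(u_0+u_1)/2$ on average, and a policy which remembers the type earns $|u_0-u_1|/4$ more. It therefore suffices to make $|u_0-u_1|$ large.

(b) and (c). Let the $Y_n$ be independent and uniform. The mechanism pays $c_i(Y_n)$ for $1\leq n<N$, and $c_0(Y_n)$ at the other times. The stated assumptions hold with $K=\gamma=\delta=1$ and $r=2$, and $(X_N,M_N)$ is constant. Let $\phi_i$ be the characteristic function of $\bar R=(R-\E R)/\sqrt N$ given type $i$. Expand the logarithm of each factor of $\phi_i$ at $0$. For $k\geq2$ this gives, locally uniformly in $t$,
\begin{align*}
N^{(k-1)/2}\big(\phi_0(t)-\phi_1(t)\big)\longrightarrow a(\ii t)^{k+1}e^{-vt^2/2},
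\end{align*}
with $a\neq0$ and $v>0$. For $k=1$ the limit is $e^{-v_0t^2/2}-e^{-v_1t^2/2}$, with $v_0\neq v_1$.

Take a smooth $g\geq0$, not identically zero, supported in $(0,1)$. Put $f(s)=\int g(t)e^{\ii ts}dt$. The means of $f(\bar R)$ for the two types differ by at least $cN^{-(k-1)/2}$. Since $f$ is a Schwartz function, its real and imaginary parts are differences of bounded, Lipschitz, nondecreasing functions. One of these four functions separates the types to the same order. Rescaling its values into $[0,1]$ proves (b). Multiplying it instead by a small constant times $\sqrt N$ proves (c).

(a) Put $\ell=\lfloor\frac12\log_2N\rfloor$. Place $\lfloor(N-1)/(2\ell)\rfloor$ consecutive slots of $2\ell$ stages in $\{1,\ldots,N-1\}$. Nothing is paid outside them. A nominal amount $z$ at time $n$ is paid as $\beta^{N-n}z$, so its discounted value is $\beta^Nz$.

Until a success occurs, each slot begins with a trial. A uniform hidden state $y$ is drawn and held. Each stage of the trial pays the nominal amount $c_i(y)$, after which a public fair coin is tossed. On the first tail the trial fails and $y$ is announced. The second half of the slot then brings its nominal total up to $\ell/10$. After $\ell$ heads the trial succeeds, $y$ is discarded without being announced, and the slot pays nothing more. Every later slot pays the nominal total $\ell/10$. Whenever the hidden state is not being held, it is redrawn independently. All the bookkeeping is stored in the observable state and erased at time $N$.

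From any state, the hidden component is visibly redrawn with probability at least $1/2$. So Assumption \ref{stable} holds with $K=1$ and $\gamma=\log2$. Each trial succeeds with probability at least $N^{-1/2}$, so a success occurs with probability tending to $1$. On that event $R$ is a constant plus $\beta^N\ell c_i(y)$, where $y$ is uniform given the history and independent of $Y_N$. Hence $(X_N,M_N)$ is constant on it. The laws of $c_0$ and $c_1$ are separated by some nondecreasing $1$-Lipschitz function. Dilating its graph by $\beta^N\ell$ and translating gives $|u_0-u_1|\geq c\log N$.
\end{proof}

We close with some comments on the hypotheses.

\begin{remark}
(1) Assumption \ref{stable} cannot be dropped from Theorem \ref{lipschitz}. Hold one uniform hidden state $y$ at times $1,\ldots,N-1$, pay $c_i(y)$ at these times only, and redraw it at time $N$. The argument above then gives a loss of order $N$ for every fixed $k$. Assumption \ref{noise} cannot be dropped from Theorem \ref{monotone}: in example (a), a utility with values in $[0,1]$ gives a loss bounded away from zero.

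(2) For $k\geq3$, the approximation behind Theorem \ref{monotone} depends on discounting. For odd $n$, undiscounted sums of $n$ independent copies of $c_0$ and of $c_1$ have the same first $k$ moments. But they have disjoint supports and atoms of mass at least $cn^{-1/2}$. Their distribution functions thus differ by at least order $n^{-1/2}$, however large the fixed number $k$ is.

(3) We do not know whether the order $\log N$ for the number of moments in Theorem \ref{aversion} is optimal.
\end{remark}

\end{document}
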